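# Analyticity in time and infinite horizon control of planar parabolic equations with measurable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parabolic equations with Neumann boundary conditions on a bounded Lipschitz domain in $\mathbb R^2$. The diffusion matrix is independent of time, uniformly elliptic, and merely bounded and measurable. If the potential is bounded and uniformly analytic in time, we prove that the equation is exponentially stabilizable at any rate, and detectable, from every nonempty open set. The basis is a unique continuation theorem for solutions that exist for all times and grow at most exponentially. For semilinear infinite horizon control problems with such a linearization at the origin, we obtain existence and uniqueness of the adjoint state. This requires only that the control and observation sets have interior points and that small bounded controls be admissible. Analyticity cannot be replaced by any Gevrey class of order greater than one: we construct a symmetric diffusion matrix and a time periodic potential for which all these conclusions fail.

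**Key words.** infinite horizon control, stabilizability, detectability, unique continuation, measurable coefficients, optimality conditions

## 1. Introduction

This paper asks when the stabilizability and detectability hypotheses of infinite horizon optimal control follow from the state equation itself. We work in the setting of Casas and Kunisch [5], in two space dimensions. We formulate the problem first, then describe the results and compare them with the literature. The state equation is

$$
\begin{cases}\partial_ty+Ay+f(x,t,y)=g+u\chi_\omega&\text{in }Q=\Omega\times(0,\infty),\\ \partial_{n_A}y=0\ \text{ on }\partial\Omega\times(0,\infty),\quad y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $y_0\in L^\infty(\Omega)$, and $Ay=-\operatorname{div}(a(x)\nabla y)$. The real matrix $a$ is measurable, not necessarily symmetric, and satisfies

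$$
a(x)\xi\cdot\xi\ge\Lambda^{-1}|\xi|^2,\qquad |a(x)\xi|\le\Lambda|\xi|\qquad\forall\xi\in\mathbb R^2.\tag{1.2}
$$

The Carathéodory function $f$ is of class $C^2$ in $y$, with $f(x,t,0)=0$ and $\partial_yf\ge-\Lambda_f$. Its first two derivatives in $y$ are bounded for bounded $y$. The control problem is

$$
\text{(P)}\qquad\min_{(y,u)\in\mathcal A_{ad}}J(y,u)=\frac12\int_0^\infty\|y(t)-y_d(t)\|^2_{L^2(\omega_s)}dt+\frac\nu2\int_0^\infty\|u(t)\|^2_{L^2(\omega)}dt,
$$

where $\nu>0$ and $\mathcal A_{ad}$ is the set of pairs in $(W(0,\infty)\cap L^\infty(Q))\times\mathcal U_{ad}$ that satisfy (1.1), with

$$
\mathcal U_{ad}=\{u\in L^2(0,\infty;L^2(\omega)):u(t)\in K_{ad}\text{ for a.a. }t\}.
$$

We assume the following throughout.

- The measurable sets $\omega,\omega_s\subset\Omega$ have interior points.
- $K_{ad}$ is closed, convex and bounded in $L^2(\omega)$, and contains $\{v:\|v\|_{L^\infty(\omega)}\le\gamma\}$ for some $\gamma>0$.
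- $g$ and $y_d$ belong to $L^2(0,\infty;L^2)\cap L^q(0,\infty;L^2)$ for some $q\in(2,\infty)$.

Local solutions of (P) are understood with respect to the $L^2$ norms of state and control.

The analysis in [5] assumes that there are a bounded operator $\Pi$ and $\sigma>0$ with

$$
\langle(\tfrac12A-\Lambda_f)y+\chi_\omega\Pi y,y\rangle\ge\sigma\|y\|^2_{L^2(\Omega)}\qquad\forall y\in H^1(\Omega),\tag{1.3}
$$

together with a dual condition for $\omega_s$. Inserting functions that vanish on $\omega$ shows that (1.3) restricts the size of $\Omega\setminus\omega$. For arbitrary $\omega$ and $\omega_s$, the relevant property turns out to be the regularity of $f$ in time.

For an interval $I$, let $\mathcal H(I)$ be the set of real functions $c$ on $\Omega\times I$ such that, for some $C$,

$$
\|\partial_t^jc\|_{L^\infty(\Omega\times I)}\le C^{j+1}j!\qquad\forall j\ge0.\tag{1.4}
$$

No regularity in $x$ is required. We call $c\in L^\infty(Q)$ *asymptotically analytic* if there is $\tilde c\in\mathcal H(0,\infty)$ with $\|c-\tilde c\|_{L^\infty(\Omega\times(s,\infty))}\to0$ as $s\to\infty$. The results are the following.

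1. If $c$ is asymptotically analytic, then $\partial_t+A+c$ is stabilizable at any exponential rate by bounded open-loop controls, and detectable, from every nonempty open set (Theorem 3.3).
2. If $\partial_yf(\cdot,\cdot,0)$ is asymptotically analytic, every local solution of (P) has exactly one adjoint state (Theorem 4.2). If $f$ is a dissipative polynomial with coefficients in $\mathcal H(0,\infty)$, then (P) has a solution whenever it is feasible (Theorem 4.1). This covers the stabilization of the Schlögl equation to its bounded trajectories.
3. If the right hand side of (1.4) is multiplied by $(\log(j+2))^{5j}$, then stabilizability, detectability and the existence of an adjoint state can all fail, even for symmetric $a$ and time periodic $c$ (Theorem 5.1 and Corollary 5.4).

Thus, among the Gevrey classes in time, the analytic class is the only one in which stabilizability and detectability are automatic. We do not treat sets without interior points, which are admitted in [5], and we do not prove null controllability.

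For smooth or piecewise smooth diffusion matrices, Carleman estimates give null controllability for all bounded potentials [8, 11]. For the Laplacian, observability holds even from measurable space-time sets [20]. Stabilization to Schlögl trajectories with sufficiently many actuators is proved in [3].

Much less is known under (1.2) alone. In one dimension, autonomous equations are null controllable [2]. In three dimensions $A$ can have a compactly supported eigenfunction [7], so result 1 is false there even for constant $c$. In the plane, unique continuation holds for real scalar elliptic equations [1, 4]. Through the Fattorini–Hautus test this gives result 1 when $a$ is symmetric and $c$ is independent of time. That elliptic theory factors each solution through its own quasiconformal map, and it does not apply to parabolic equations. The theory of unique continuation under partial analyticity [18] needs differentiable principal coefficients. The counterexamples of Pliś [17] and Miller [14] use either three space variables or a time dependent principal part; see also [10]. We know of no earlier result, positive or negative, for time dependent potentials in the planar class (1.2).

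We regard the parabolic equation as an elliptic equation for a function of $x$ with values in $L^2(\mathbb R)$. To random scalar projections of this function we apply a logarithmic Caccioppoli inequality of the kind used for mappings of finite distortion [15]. The errors are controlled by a landscape function in the sense of [6]. The passage from unique continuation to stabilizability follows the ideas of [12, 19]. The counterexample switches infinitely often between decaying modes, as in [13, 14, 17]. Its additional ingredient is a time independent medium that raises the spatial frequency of a time harmonic solution.

Section 2 contains the elliptic estimate. Unique continuation, stabilizability and detectability are proved in Section 3 and applied to (P) in Section 4. The counterexample is constructed in Section 5.

We write $W(I)=\{y\in L^2(I;H^1(\Omega)):\partial_ty\in L^2(I;H^1(\Omega)^*)\}$ and $\|\cdot\|=\|\cdot\|_{L^2(\Omega)}$. Further, $\nabla^\perp=(\partial_2,-\partial_1)$, and $B_r$ is the disc of radius $r$ centered at the origin. Parabolic equations in $\Omega$ always carry the homogeneous conormal boundary condition.

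## 2. Propagation of smallness for a vector valued elliptic equation

Let $H$ be a separable real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$. The norms of $H$ and of its powers are denoted by $|\cdot|$. The matrix $a$ satisfies (1.2) in $B_4$. For $H$-valued $z$, the expression $a\nabla z\cdot\nabla z$ includes summation over an orthonormal basis of $H$. What matters in the next theorem is that $M$ may be almost as large as $\ell$.

**Theorem 2.1.** *There exists $\alpha\in(0,1)$, depending only on $\Lambda$, with the following property. Let $\ell\ge3$, $M\ge10$ and $M\log\ell\le\alpha\ell$. Let $z\in H^1(B_4;H)$ satisfy $\operatorname{div}(a\nabla z)=h$, where*

$$
|h|\le M(|z|^2+e^{-2\ell})^{1/2},\qquad\langle h,z\rangle\ge-\alpha|z|^2\qquad\text{a.e. in }B_4.\tag{2.1}
$$

*If $|z|\le1$ in $B_4$ and $|z|\le e^{-\ell}$ in $B_1$, then $|z|\le e^{-\alpha\ell}$ in $B_2$.*

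*Proof.* The constants $C$ depend only on $\Lambda$, provided $\alpha$ is small. Since $\ell\ge10/\alpha$, we may assume that $\ell$ is large. Set

$$
N=M\log\ell\le\ell,\qquad\eta=e^{-N}\le\ell^{-10},\qquad\varepsilon=\eta e^{-\ell},
$$

and replace $(z,h)$ by $(\eta z,\eta h)$. Then $|z|\le\eta$ in $B_4$, $|z|\le\varepsilon$ in $B_1$, and $|h|\le Mm$, where $m=(|z|^2+\varepsilon^2)^{1/2}$. The proof has four steps.

*Step I - There exist $\zeta\in H_0^1(B_4)$ with $0\le\zeta\le CM$ and $E\in L^2(B_4;H^2)$ with $\operatorname{div}E=h$ such that, for $\delta=\zeta+\ell^{-5}$,*

$$
\int_{B_4}\frac{|E|^2+|\nabla(\zeta m)|^2}{\delta m^2}\le CN.\tag{2.2}
$$

Testing the equation with $\phi z/m$, for $\phi\in H^1_0\cap L^\infty$, gives

$$
-\int a\nabla m\cdot\nabla\phi=\int Vm\phi,\qquad V=\frac{\langle h,z\rangle+a\nabla z\cdot\nabla z-a\nabla m\cdot\nabla m}{m^2}\in L^1(B_4).\tag{2.3}
$$

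By (2.1) and Schwarz's inequality, $V\ge-\alpha$. For small $\alpha$, the Lax–Milgram theorem in $H^1_0\cap L^2(|V|dx)$ provides a scalar function $\zeta$ and an $H$-valued function $Z$ with

$$
-\operatorname{div}(a^T\nabla\zeta)+V\zeta=M,\qquad-\operatorname{div}(a^T\nabla Z)+VZ=-h/m.
$$

The weak maximum principle, applied to $\zeta\pm\langle Z,e\rangle$ for unit vectors $e\in H$, yields $|Z|\le\zeta$. Moreover $\|\zeta\|_{L^2}\le CM$ and $-\operatorname{div}(a^T\nabla\zeta)\le M+\alpha\zeta$, so $\zeta\le CM$ by [9, Theorem 8.16]. We define

$$
E=m\,a^T\nabla Z-Z\,a\nabla m.
$$

Let $\phi\in C_c^\infty(B_4)$. Testing the equation of $Z$ with $m\phi$, and (2.3) with the components of $Z\phi$, we obtain $\operatorname{div}E=h$.

Testing the equation of $\zeta$ with $\log(1+\ell^5\zeta)$ and with $\zeta/\delta$ gives

$$
\int\frac{|\nabla\zeta|^2}{\delta}\le CN,\qquad\int\frac{V\zeta^2}{\delta}\le CM.
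$$

Next we test the equation of $Z$ with $Z/\delta$, and (2.3) with $\zeta^2/(\delta m)$. This gives

$$
\int\frac{|\nabla Z|^2}{\delta}\le CM+C\int\frac{|\nabla Z||\nabla\zeta|}{\delta},\qquad\int\frac{\zeta^2|\nabla m|^2}{\delta m^2}\le CM+C\int\frac{\zeta|\nabla m||\nabla\zeta|}{\delta m}.
$$

By Young's inequality both left hand sides are at most $CN$, and (2.2) follows.

*Step II - An inequality for maps of the plane.* Let

$$
S(s)=\frac1{\log(1+1/s)}=\int_0^1s^{1-r}(1+s)^r\,dr,\qquad\text{so that}\qquad S'(s)=\frac{S(s)^2}{s(1+s)}.
$$

The function $S$ is increasing and concave, and $S'(4s)\ge S'(s)/16$. Put $\sigma(s)=S'(s+\varepsilon^2)$ and $\sigma_1(s)=s^{-1}\int_0^s\sigma$. Both are bounded and continuous. We have $\sigma_1(s)\le S(s+\varepsilon^2)/s$ and $\sigma_1(s)\le S(\varepsilon^2)^2/\varepsilon^2$. Using the first bound for $s\ge\varepsilon^2$ and the second for $s\le\varepsilon^2$, we find

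$$
s\,\sigma_1(s)^2\le4(1+s)\sigma(s).
$$

Let $G=(G_1,G_2)\in H^1(B_4;\mathbb R^2)$ and $R=\nabla^\perp G_2-a\nabla G_1$. Since $\det\nabla G=\nabla G_1\cdot\nabla^\perp G_2$, we have $|\nabla G|^2\le C\det\nabla G+C|R|^2$. Furthermore,

$$
\operatorname{div}\big[\sigma_1(|G|^2)(G_1\nabla^\perp G_2-G_2\nabla^\perp G_1)\big]=2\sigma(|G|^2)\det\nabla G.
$$

This is a direct computation for smooth $G$, and it extends to $H^1$ by density. Fix $\phi\in C_c^\infty(B_3)$ with $\phi=1$ in $B_{5/2}$. Testing with $\phi^2$ and using Young's inequality, we get

$$
\int\phi^2\sigma(|G|^2)|\nabla G|^2\le C\int_{B_3}(1+|G|^2)+C\int\phi^2\sigma(|G|^2)|R|^2.\tag{2.4}
$$

*Step III - Averaging.* The field $a\nabla z-E$ is divergence free. Hence it equals $\nabla^\perp\tilde z$ for some $\tilde z\in H^1(B_4;H)$ with mean value zero on $B_{1/2}$. Set $F=(z,\tilde z)$ and

$$
m_1=(|F|^2+\varepsilon^2)^{1/2},\qquad\varrho=\zeta m+\ell^{-5}\min\{m_1,\sqrt\eta\},\qquad m_2=(m_1^2+2\varrho^2)^{1/2}.
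$$

Then $\delta m\le\varrho\le\sqrt\eta$ and $m\le m_1\le m_2\le C\ell m_1$. The second inequality in (2.1) yields the usual Caccioppoli inequality for $z$. Together with (2.2) and Poincaré's inequality, it gives

$$
\int_{B_3}m_2^2\le C\ell^4\eta^2,\qquad\int_{B_{1/2}}m_2^2\le C\ell^4\varepsilon^2.\tag{2.5}
$$

Let $\{e_i\}$ be an orthonormal basis of $H$, and let $\xi_i,b_1,b_2$ be independent standard Gaussian variables. We apply (2.4) to the random map

$$
G=\sum_i\xi_i\big(\langle z,e_i\rangle,\langle\tilde z,e_i\rangle\big)+\varrho\,(b_1,b_2).
$$

The series converges in mean square in $H^1(B_4;\mathbb R^2)$, and

$$
\mathbb E|G|^2=m_2^2-\varepsilon^2,\quad\mathbb E|\nabla G|^2=|\nabla F|^2+2|\nabla\varrho|^2,\quad\mathbb E|R|^2\le|E|^2+C|\nabla\varrho|^2.
$$

Fix a point $x$, and let $X$ be a centered real random variable that is jointly Gaussian with $G(x)$. We claim that

$$
\frac1CS'(m_2^2)\,\mathbb EX^2\le\mathbb E\big[\sigma(|G|^2)X^2\big]\le C\Big(\frac1{N\varrho m_1}+\frac1\eta\Big)\mathbb EX^2.\tag{2.6}
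$$

The events $\{|G|^2\le4\mathbb E|G|^2\}$ and $\{X^2\ge\frac14\mathbb EX^2\}$ have probabilities at least $3/4$ and $1/2$. Since $\sigma$ is decreasing, the lower bound follows.

If $|F|<\varepsilon$ and $\varrho<m_1$, the upper bound follows from $\sigma\le S(\varepsilon^2)^2/\varepsilon^2$. Otherwise we write $G(x)$, up to a rotation, as $(\lambda_1g_1,\lambda_2g_2)$. Here $g$ is a standard Gaussian vector, $\lambda_1\ge\lambda_2\ge\varrho$, and $\lambda_1\ge m_1/2$. Since $\mathbb E[X^2\,|\,g]\le(1+|g|^2)\mathbb EX^2$, it suffices to estimate

$$
\mathbb E\big[(1+|g|^2)\sigma(|p|^2)\big],\qquad p=(\lambda_1g_1,\varrho g_2).
$$

The density of $p$, multiplied by $1+|g|^2$, is at most $C(\lambda_1\varrho)^{-1}e^{-p_2^2/(4\varrho^2)}$. We distinguish three regions.

- The integral of $\sigma(|p|^2)$ over $\{|p|\le\varrho\}$ is at most $\pi S(2\eta)\le C/N$.
- For $\varrho<|p|\le\sqrt\eta$ we have $\sigma(|p|^2)\le C/(N|p|^2)$, and $\int_{|p|>\varrho}|p|^{-2}e^{-p_2^2/(4\varrho^2)}dp$ is an absolute constant.
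- For $|p|>\sqrt\eta$ we have $\sigma(|p|^2)\le1/\eta$.

This proves (2.6). Taking expectations in (2.4), and using (2.5) and (2.6), we obtain

$$
\begin{aligned}&\int\phi^2S'(m_2^2)\big(|\nabla F|^2+|\nabla\varrho|^2\big)\\&\quad\le C+C\int\phi^2\Big(\frac1{N\varrho m_1}+\frac1\eta\Big)\Big(|E|^2+|\nabla(\zeta m)|^2+\ell^{-10}|\nabla F|^2\chi_{\{m_1<\sqrt\eta\}}\Big).\end{aligned}
$$

Since $\varrho m_1\ge\delta m^2$ and $N\delta m^2\le C\eta$, the terms containing $E$ and $\nabla(\zeta m)$ contribute at most $C$, by (2.2). On $\{m_1<\sqrt\eta\}$ we have $\varrho\ge\ell^{-5}m_1$. There the coefficient of $\phi^2|\nabla F|^2$ on the right is at most $C\ell^{-5}m_1^{-2}$, whereas

$$
S'(m_2^2)\ge\frac{S(\varepsilon^2)^2}{2m_2^2}\ge\frac1{C\ell^4m_1^2}.
$$

Hence the last term is absorbed, and the left hand side is at most $C$.

*Step IV - Conclusion.* The function $\Phi=\log S(m_2^2)$ satisfies $|\nabla\Phi|^2\le4S'(m_2^2)|\nabla m_2|^2$. Thus $\|\nabla\Phi\|_{L^2(B_{5/2})}\le C$ by Step III. By Jensen's inequality and (2.5), the mean value of $\Phi$ on $B_{1/2}$ is at most $\log S(e^{-\ell})\le-\log\ell$.

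Poincaré's inequality and Fubini's theorem in polar coordinates now give $r\in(2,5/2)$ with $\Phi\le C-\log\ell$ on $\partial B_r$. This means $m\le m_2\le2e^{-\ell/C}$ on $\partial B_r$. Since $-\operatorname{div}(a\nabla m)\le\alpha m$, we have

$$
\sup_{B_r}m\le\sup_{\partial B_r}m+C\alpha\sup_{B_r}m.
$$

So $m\le4e^{-\ell/C}$ in $B_2$. For the original function this gives $|z|\le4e^{-\ell/C+\alpha\ell}\le e^{-\alpha\ell}$ in $B_2$, if $\alpha$ is small enough. ∎

## 3. Stabilizability and detectability

In this section $O\subset\Omega$ is a nonempty open set. We begin with unique continuation.

**Theorem 3.1.** *Let $c\in\mathcal H(\mathbb R)$. Let $w$ belong to $W(I)$ for every bounded interval $I$ and solve $\partial_tw+Aw+cw=0$ in $\Omega\times\mathbb R$. Assume that $\|w(t)\|\le Ce^{\beta|t|}$ for some $C,\beta>0$. If $w=0$ in $O\times\mathbb R$, then $w=0$.*

*Proof.* The function $z=w/\cosh((\beta+1)t)$ solves an equation of the same form with potential $c+(\beta+1)\tanh((\beta+1)t)\in\mathcal H(\mathbb R)$, which we denote by $c$ again. The energy identity gives $z\in L^2(\mathbb R;H^1(\Omega))=H^1(\Omega;H)$, where $H=L^2(\mathbb R)$.

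*Step I - Bounds for the time derivatives.* Set $k=(1-c)z$. The Fourier transform in $t$ satisfies $(i\tau+A+1)\hat z=\hat k$. Testing with $\hat z$ and taking real and imaginary parts, we get

$$
|\tau|\,\|\hat z\|+\|\hat z\|_{H^1(\Omega)}\le C\|\hat k\|.
$$

By induction, all $\partial_t^jz$ belong to $H^1(\Omega;H)$. By the Leibniz rule, the numbers $n_j=\|\partial_t^jz\|_{L^2(\Omega;H)}/j!$ satisfy $n_{j+1}\le\sum_{i=0}^jC^{i+1}n_{j-i}$. Hence $n_j\le C^{j+1}$ with a larger constant.

The function $z$ solves $\operatorname{div}(a\nabla z)=h$, where $h=\partial_tz+cz$. Fix a domain $\Omega'\Subset\Omega$ that meets $O$. We apply the local boundedness estimate [9, Theorem 8.17] to $\langle\partial_t^jz,e\rangle$ for unit vectors $e\in H$. After multiplying $z$ by a positive constant, we obtain

$$
|z(x)|\le1,\qquad|\partial_t^jz(x)|\le(Cj)^j\quad\forall j\ge1,\qquad\text{for a.a. }x\in\Omega'.
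$$

Let $\ell\ge1$, $j=\lceil\ell\rceil$ and $m=(|z|^2+e^{-2\ell})^{1/2}$. Interpolation in $H=L^2(\mathbb R)$ gives

$$
|\partial_tz|\le|z|^{1-1/j}|\partial_t^jz|^{1/j}\le Cj\,m^{1-1/j}\le Cej\,m.
$$

Also $\langle\partial_tz,z\rangle=0$. Therefore, with $C_1$ independent of $\ell$,

$$
|h|\le C_1\ell\,(|z|^2+e^{-2\ell})^{1/2},\qquad\langle h,z\rangle\ge-C_1|z|^2\qquad\text{a.e. in }\Omega'.\tag{3.1}
$$

*Step II - Iteration.* Let $r(\ell)=(\alpha/(C_1\log\ell))^{1/2}$. Suppose that $\ell$ is large and that the disc $B(x,4r(\ell))$ lies in $\Omega'$. After scaling by $r(\ell)$, (3.1) implies (2.1) with $M=\alpha\ell/\log\ell$. Thus

$$
|z|\le e^{-\ell}\text{ in }B(x,r(\ell))\quad\Longrightarrow\quad|z|\le e^{-\alpha\ell}\text{ in }B(x,2r(\ell)).\tag{3.2}
$$

Let $x_0\in\Omega'$ be a Lebesgue point of $|z|$, and join it to a point $x_*\in O$ by a polygonal path in $\Omega'$. Take $\ell_0$ large and set $\ell_j=\alpha^{-j}\ell_0$. Then $r(\ell_{j-1})\le\frac32r(\ell_j)$, and

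$$
\sum_{j\ge1}r(\ell_j)=\infty,
$$

because $r(\ell_j)$ is of order $j^{-1/2}$. So the path contains points $x_1,\dots,x_J=x_*$ with $|x_j-x_{j-1}|\le r(\ell_j)/2$.

We have $z=0$ in $B(x_J,r(\ell_J))$, and $B(x_{j-1},r(\ell_{j-1}))\subset B(x_j,2r(\ell_j))$. Applying (3.2) for $j=J,\dots,1$ gives $|z(x_0)|\le e^{-\ell_0}$. Since $\ell_0$ is arbitrarily large, $z(x_0)=0$. ∎

Compactness turns this theorem into an inequality that is uniform in time.

**Lemma 3.2.** *Let $c$ be asymptotically analytic and $\lambda>0$. For every sufficiently large $T$ and every $s\ge T$, the solutions of $\partial_tz+Az+cz=0$ and $-\partial_tp+A^*p+cp=0$ on $I=(s,s+T)$ satisfy*

$$
\|z(s+T)\|\le e^{-\lambda T}\|z(s)\|+e^{T^2}\|z\|_{L^1(O\times I)},\tag{3.3}
$$

$$
\|p(s)\|\le e^{-\lambda T}\|p(s+T)\|+e^{T^2}\|p\|_{L^1(O\times I)}.\tag{3.4}
$$

*Proof.* Suppose that (3.3) fails for a sequence of triples $(T,s,z)$ with $s\ge T\to\infty$. We normalize $\|z(s+T)\|=1$. Put $b=\|c\|_{L^\infty(Q)}$ and $\beta=3b+4\lambda$. Recall that $\|z(t')\|\le e^{b(t'-t)}\|z(t)\|$ for $t'\ge t$.

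Let $t_*$ maximize $e^{\beta(t-s)}\|z(t)\|$ on $[s,s+T/2]$. This function is at least $e^{(b+2\lambda)T}$ at $s+T/2$, and at most $e^{\lambda T+4(b+\lambda)(t-s)}$ at $t$. Hence $t_*\ge s+T/4$. Moreover $\|z(t_*)\|\ge e^{-bT/2}$.

On $(-T/4,T/4)$ consider $w_T(t)=z(t_*+t)/\|z(t_*)\|$. It satisfies

$$
\|w_T(t)\|\le e^{\beta|t|},\qquad\|w_T(t)\|\ge e^{-b}\text{ on }(-1,0),\qquad\|w_T\|_{L^1(O\times(-T/4,T/4))}\le e^{bT/2-T^2}.
$$

These functions are bounded in $W(I')$ for every bounded interval $I'$. A subsequence therefore converges strongly in $L^2_{loc}(\mathbb R;L^2(\Omega))$ to some $w\ne0$ that vanishes on $O\times\mathbb R$. For a further subsequence, the potentials $c(\cdot,t_*+\cdot)$ converge weakly$^*$ on bounded time intervals. Their limit belongs to $\mathcal H(\mathbb R)$, since the bounds (1.4) are preserved. Passing to the limit in the equation, we contradict Theorem 3.1.

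The proof of (3.4) is the same, with time reversed and $a$ replaced by $a^T$. ∎

We now consider the controlled equation

$$
\partial_tz+Az+cz=h+u\chi_O\ \text{ in }\Omega\times(s,\infty),\qquad z(s)=z_s\in L^2(\Omega),\tag{3.5}
$$

and write $\|h\|_*$ for the norm in $L^2(s,\infty;H^1(\Omega)^*)$.

**Theorem 3.3.** *Let $c$ be asymptotically analytic. The following statements hold with constants independent of $s\ge0$, $z_s$ and $h$.*

1. *For $h=0$ and every $\lambda>0$ there is a control such that*
$$\|z(t)\|+\|u(t)\|_{L^\infty(O)}\le C_\lambda e^{-\lambda(t-s)}\|z_s\|\qquad\text{for a.a. }t>s.$$
2. *If $\|h\|_*<\infty$, there is a control such that*
$$\|z\|_{W(s,\infty)}+\|u\|_{L^2(O\times(s,\infty))}+\|u\|_{L^\infty(O\times(s,\infty))}\le C(\|z_s\|+\|h\|_*).$$
3. *If $\|h\|_*<\infty$ and $u=0$, then*
$$\|z\|_{W(s,\infty)}\le C\big(\|z_s\|+\|h\|_*+\|z\|_{L^2(O\times(s,\infty))}\big).$$

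*Proof.* Fix $T$ as in Lemma 3.2, with $\lambda=1$ for statements 2 and 3. Put $t_k=\max\{s,T\}+kT$ and $I_k=(t_k,t_{k+1})$. Let $\xi\in L^2(\Omega)$. By (3.4) and the Hahn–Banach theorem there are $\xi'\in L^2(\Omega)$ and $u\in L^\infty(O\times I_k)$ with

$$
\|\xi'\|\le e^{-\lambda T}\|\xi\|,\qquad\|u\|_{L^\infty}\le e^{T^2}\|\xi\|,
$$

such that all adjoint solutions $p$ on $I_k$ satisfy

$$
(\xi,p(t_k))=(\xi',p(t_{k+1}))-\int_{O\times I_k}up.
$$

This identity says that, for $h=0$, the control $u$ steers $\xi$ to $\xi'$.

We take $u=0$ before $t_0$, and on $I_k$ we use the above control with $\xi=z(t_k)$. Then

$$
\|z(t_{k+1})\|\le e^{-\lambda T}\|z(t_k)\|+C\|h\|_{L^2(I_k;H^1(\Omega)^*)}.
$$

For $h=0$ this gives statement 1. In general it bounds the sequence $\{\|z(t_k)\|\}$ in $\ell^2$, and the energy estimates on the intervals $I_k$ give statement 2. For $u=0$, (3.3) yields the same recursion with the additional term $C\|z\|_{L^2(O\times I_k)}$. This proves statement 3. ∎

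## 4. Existence of a solution for (P) and first-order optimality conditions

The semigroup $e^{-tA}$ is positive, contractive in $L^\infty(\Omega)$ and holomorphic in $L^2(\Omega)$. It satisfies $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-1/2}$ for $t\le2$; see [16]. Let $\partial_tz+Az+bz=k$ with a bounded potential $b$. By comparison we get, for $0<t-t_0\le2$,

$$
\|z(t)\|_{L^\infty}\le C\Big(\min\big\{\|z(t_0)\|_{L^\infty},(t-t_0)^{-1/2}\|z(t_0)\|\big\}+\|k\|_{L^q(t_0,t;L^2(\Omega))}\Big).\tag{4.1}
$$

The constant depends on $b$ only through a lower bound for $b$. The adjoint equation satisfies the analogous estimate. Note also that $\mathcal U_{ad}\subset L^q(0,\infty;L^2(\omega))$, because $K_{ad}$ is bounded.

**Theorem 4.1.**

1. *If $\partial_yf(\cdot,\cdot,0)$ is asymptotically analytic, $g=0$, and $\|y_0\|_{L^\infty(\Omega)}$ is small enough, then $\mathcal A_{ad}\ne\emptyset$.*
2. *Let $f=\sum_{j=1}^dc_j(x,t)y^j$ with $d\ge3$ odd, $c_j\in\mathcal H(0,\infty)$ and $\operatorname{ess\,inf}c_d>0$. If $\mathcal A_{ad}\ne\emptyset$, then (P) has a solution.*

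*Proof.* Let $c=\partial_yf(\cdot,\cdot,0)$. By Theorem 3.3(1) and (4.1) there is $T_1$ with the following property. For all $s\ge0$ and $z_s\in L^\infty(\Omega)$, a control supported in $\omega$ gives a solution of (3.5), with $h=0$, such that

$$
\|z\|_{L^\infty}+\|u\|_{L^\infty}\le C\|z_s\|_{L^\infty},\qquad\|z(s+T_1)\|_{L^\infty}\le\tfrac14\|z_s\|_{L^\infty}.
$$

Let $y$ solve the nonlinear equation with the same initial value and control. Then $y-z$ solves a linear equation with potential at least $-\Lambda_f$ and source $cz-f(\cdot,\cdot,z)=O(\|z_s\|^2_{L^\infty})$. Hence $\|y(s+T_1)\|_{L^\infty}\le\frac12\|z_s\|_{L^\infty}$ for small $z_s$. Iteration proves statement 1.

For statement 2 we take a minimizing sequence. Since $f(x,t,y)y\ge y^2-C$, the energy identity and (4.1) bound the states in $L^\infty(Q)$ and in every $W(0,T)$. Passing to the limit on finite intervals, we obtain $(y,u)\in L^\infty(Q)\times\mathcal U_{ad}$ satisfying (1.1), with $J(y,u)\le\inf\text{(P)}$. It remains to prove that $y\in W(0,\infty)$.

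We claim that $\|y(t)\|_{L^\infty}\to0$ as $t\to\infty$. Otherwise, by (4.1), there are $t_k\to\infty$ for which $\|y\|_{L^2(\Omega\times(t_k-1,t_k))}$ is bounded away from zero. As in Lemma 3.2, a subsequence of $y(\cdot,t_k+\cdot)$ converges to a bounded function $w\ne0$ with

$$
\partial_tw+Aw+f_\infty(\cdot,t,w)=0\ \text{ in }\Omega\times\mathbb R,\qquad f_\infty=\sum_{j=1}^dc_j^\infty w^j,\quad c_j^\infty\in\mathcal H(\mathbb R).
$$

Since $y\in L^2(\omega_s\times(0,\infty))$, the limit $w$ vanishes on $\omega_s\times\mathbb R$.

We show that $w\in\mathcal H(\mathbb R)$. The bound $\|e^{-\tau A}\|_{L^2\to L^\infty}\le C|\tau|^{-1/2}$ extends to complex $\tau$ in a truncated sector around the positive axis. By Duhamel's formula on $(t_0-1,t_0)$, the function $e^{-\tau A}w(t_0)$ is bounded in $L^\infty(\Omega)$ on this sector, uniformly in $t_0$. The $c_j^\infty$ have bounded holomorphic extensions to a strip. Therefore the contraction principle solves

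$$
v(\tau)=e^{-\tau A}w(t_0)-\int_0^\tau e^{-(\tau-\tau')A}f_\infty(\cdot,t_0+\tau',v(\tau'))\,d\tau'
$$

among bounded holomorphic $L^\infty(\Omega)$-valued functions, on a truncated sector and with a bound independent of $t_0$. For real $\tau$ we have $v(\tau)=w(t_0+\tau)$. Cauchy's estimates give $w\in\mathcal H(\mathbb R)$.

Thus the potential $\sum_jc_j^\infty w^{j-1}$ belongs to $\mathcal H(\mathbb R)$, and Theorem 3.1 gives $w=0$. This contradiction proves the claim. Consequently $\sum_jc_jy^{j-1}$ is asymptotically analytic, and Theorem 3.3(3) yields $y\in W(0,\infty)$. ∎

For example, let $P(y)=y(y-\xi_1)(y-\xi_2)$, and let $\hat y$ be a bounded solution of the Schlögl equation $\partial_t\hat y+A\hat y+P(\hat y)=0$ for $t>-2$. The argument above gives $\hat y\in\mathcal H(0,\infty)$. The deviation from $\hat y$ is governed by $f(x,t,y)=P(\hat y+y)-P(\hat y)$, and this nonlinearity satisfies the hypotheses of Theorem 4.1 and of the next theorem.

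**Theorem 4.2.** *Let $\partial_yf(\cdot,\cdot,0)$ be asymptotically analytic, and let $(\bar y,\bar u)$ be a local solution of (P). Then there is exactly one $\bar\varphi\in W(0,\infty)$ such that*

$$
-\partial_t\bar\varphi+A^*\bar\varphi+\partial_yf(x,t,\bar y)\bar\varphi=(\bar y-y_d)\chi_{\omega_s}\ \text{ in }Q,\qquad\lim_{t\to\infty}\|\bar\varphi(t)\|=0,\tag{4.2}
$$

$$
\int_0^\infty\!\!\int_\omega(\bar\varphi+\nu\bar u)(u-\bar u)\,dx\,dt\ge0\qquad\forall u\in\mathcal U_{ad}.\tag{4.3}
$$

*Proof.* We follow the scheme of [5, Section 3], with Theorem 3.3 in place of (1.3). By (4.1), $\|\bar y(t)\|_{L^\infty}\to0$. Hence $c=\partial_yf(\cdot,\cdot,\bar y)$ is asymptotically analytic.

Let $\tilde f(x,t,y)=f(x,t,\psi(y))$, where $\psi\in C_c^\infty(\mathbb R)$ and $\psi(y)=y$ for $|y|\le\|\bar y\|_{L^\infty(Q)}+1$. Since $W(0,\infty)\subset L^4(Q)$, the map

$$
\mathcal G(y,u)=\big(\partial_ty+Ay+\tilde f(\cdot,\cdot,y)-g-u\chi_\omega,\ y(0)-y_0\big)
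$$

is of class $C^1$ from $W(0,\infty)\times L^2(0,\infty;L^2(\omega))$ to $L^2(0,\infty;H^1(\Omega)^*)\times L^2(\Omega)$.

Suppose that $\mathcal G(y,u)=0$, $u\in\mathcal U_{ad}$, and $(y,u)$ is close to $(\bar y,\bar u)$. Then $u-\bar u$ is also small in $L^q(0,\infty;L^2(\omega))$, and (4.1) gives $\|y-\bar y\|_{L^\infty(Q)}\le1$. So $(y,u)\in\mathcal A_{ad}$. Thus $(\bar y,\bar u)$ is a local minimizer of $J$ subject to $\mathcal G=0$ and $u\in\mathcal U_{ad}$.

Next we verify Robinson's constraint qualification. For all small $(h,z_0)$ we need $(z,u)\in W(0,\infty)\times\mathcal U_{ad}$ with

$$
\partial_tz+Az+cz=h+(u-\bar u)\chi_\omega,\qquad z(0)=z_0.
$$

Let $C$ be the constant of Theorem 3.3(2), and choose $s$ with $C\|\bar u\|_{L^2(\omega\times(s,\infty))}\le\gamma/2$. Take $u=\bar u$ on $(0,s)$. On $(s,\infty)$ take the control of Theorem 3.3(2) for the source $h-\bar u\chi_\omega$. For small $(h,z_0)$ it is bounded by $\gamma$, hence admissible.

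By [21, Theorem 3.1], the constraint $\mathcal G=0$ has a Lagrange multiplier. Its first component $\bar\varphi\in L^2(0,\infty;H^1(\Omega))$ satisfies (4.3) and the differential equation in (4.2). Therefore $\bar\varphi\in W(0,\infty)$, which implies the limit in (4.2).

Finally, let $\varphi_1,\varphi_2\in W(0,\infty)$ satisfy (4.2) and (4.3). Then $\bar u(t)$ is the projection of $-\varphi_i(t)/\nu$ onto $K_{ad}$, and $\|\varphi_i(t)\|_{L^\infty}\to0$ by (4.1). So $\varphi_1=\varphi_2=-\nu\bar u$ on $\omega$ for large $t$. By (3.4), the difference $p=\varphi_1-\varphi_2$ satisfies $\|p(s)\|\le e^{-\lambda kT}\|p(s+kT)\|$ for large $s$ and all $k$. Hence $p(s)=0$ for large $s$, and solving backward gives $p=0$. ∎

## 5. A counterexample without analyticity

**Theorem 5.1.** *Let $D\subset\Omega$ be an open disc. There exist a symmetric matrix $a$ satisfying (1.2) for some $\Lambda$, and a potential $c$ that is $2\pi$-periodic in $t$, such that*

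$$
\|\partial_t^nc\|_{L^\infty(\Omega\times\mathbb R)}\le C^{n+1}n!\,(\log(n+2))^{5n}\qquad\forall n\ge0,\tag{5.1}
$$

*and each of the equations $\partial_tw+Aw+cw=0$ and $-\partial_tp+Ap+cp=0$ has a nonzero, Lipschitz continuous, $2\pi$-periodic solution supported in $D\times\mathbb R$.*

By (5.1), $c$ belongs to every Gevrey class of order greater than one in $t$.

The construction takes place on the cylinder of points $(x,\theta)\in\mathbb R\times\mathbb R/2\pi\mathbb Z$. For $k\in\mathbb Z\setminus\{0\}$ and $\tau\ge0$ put

$$
e_{k,\tau}=e^{-\kappa x+ik\theta},\qquad\kappa=(k^2+i\tau)^{1/2},\quad\operatorname{Re}\kappa>0.
$$

If $a$ is real and $\operatorname{div}(a\nabla v)=i\tau v$, then $w=\operatorname{Re}(e^{i\tau t}v)$ solves $\partial_tw=\operatorname{div}(a\nabla w)$. When $a=I$ and $v$ is a nonzero multiple of $e_{k,\tau}$, we call $w$ a *$(k,\tau)$-mode* and $|v|$ its *amplitude*. The first lemma raises $|k|$ without any potential.

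**Lemma 5.2.** *There are constants $\mu_0,c_0\in(0,1)$ and $C_0$ with the following property. Let $N,d$ be positive integers and $\tau>0$, with $\mu=\tau/N^2\le\mu_0$ and $d\le c_0\tau/N$. Then there are $0<X\le C_0N^{-1}\log(1/\mu)$, a smooth real symmetric matrix $a$, and a smooth solution of $\operatorname{div}(a\nabla v)=i\tau v$ such that*

- *$C_0^{-1}I\le a\le C_0I$, and $a=I$ for $x\notin(0,X)$;*
- *$v=e_{N-d,\tau}$ for $x\le0$, and $v$ is a nonzero multiple of $e_{-N-d,\tau}$ for $x\ge X$;*
- *$|v|+N^{-1}|\nabla v|\le C_0$ for $0\le x\le X$, and $|v|\le1$ for $x=X$.*

*Proof.* We stretch both variables by the factor $N$, so that $\tau$ becomes $\mu$. Put

$$
\varepsilon=d/N\le c_0\mu,\qquad\kappa_0=(1+i\mu)^{1/2},\qquad\Psi=e^{-\kappa_0x-i\varepsilon\theta}.
$$

We look for $v=\Psi V$ with $V$ antiperiodic, that is, $V(x,\theta+\pi)=-V(x,\theta)$. For a real function $\rho$ we have

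$$
R:=\Delta v-i\mu\rho v=\Psi\,\mathcal PV,\qquad\mathcal P=\partial_x^2-2\kappa_0\partial_x+1+(\partial_\theta-i\varepsilon)^2-i\mu(\rho-1).
$$

A large number $K$ is fixed in Step III, and $\mu_0,c_0$ are small depending on $K$. The symbol $O(\cdot)$ bounds a function together with the finitely many derivatives that are used, with constants independent of $K,\mu,\varepsilon$.

*Step I - An approximate solution.* For $\rho=1+\frac12\sin2\theta$ consider

$$
V_0=\cos\theta-\frac{i\mu x}8\sin\theta-\frac{i\mu}{32}\sin3\theta.
$$

The terms of first order in $\mu$ cancel in $\mathcal PV_0$. Thus $\mathcal PV_0$ and its derivatives are bounded by $C_K(\mu^2+\varepsilon)$ for $|x|\le4K$. The Dirichlet problem for $-\Delta+i\mu\rho$ on this region is coercive. Solving it, we find an antiperiodic $V_*$ with $\mathcal PV_*=0$ and $V_*-V_0=O(\mu)$, provided $\mu_0$ and $c_0$ are small.

Choose a smooth, odd, nonincreasing function $s(x)$ with

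$$
s=-\mu x/8\ \text{ for }|x|\le3K,\qquad s=-1\ \text{ for }x\ge X_0,\qquad s'=O(|s|/K)\ \text{ for }|x|\ge K.
$$

Letting $\log|s|$ grow with slope of order $1/K$, we can achieve $3K<X_0\le CK\log(1/\mu)$. Observe that

$$
\varepsilon\le\mu\le8|s|/K\qquad\text{for }|x|\ge K.\tag{5.2}
$$

Let $\chi\in C_c^\infty(-3,3)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-2,2]$. Let $\psi(x)$ vanish for $|x|\le X_0$, with $\psi'=O(\varepsilon)$ and

$$
\psi'=((1\pm\varepsilon)^2+i\mu)^{1/2}-\kappa_0\qquad\text{for }\pm x\ge X_0+1.
$$

From now on we take

$$
\rho=1+\tfrac12\chi(x/K)\sin2\theta,\qquad V=e^{-\psi}\big[\chi(x/K)V_*+(1-\chi(x/K))(\cos\theta+is\sin\theta)\big].
$$

Then $v$ has the required form for $|x|\ge X_0+1$, and $R=0$ unless $2K\le|x|\le X_0+1$. On the intervals $I_-=(-X_0-K-1,-K)$ and $I_+=(K,X_0+2)$ we have

$$
V=g(x)(\cos\theta+is\sin\theta)+O(\mu),\qquad g\text{ real},\quad g=1+O(1/K).\tag{5.3}
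$$

For the moment $g=1$.

*Step II - A balance condition.* Let $\mathcal I(x)=\int_0^{2\pi}\operatorname{Im}(\bar vR)\,d\theta$. By (5.3), $\operatorname{Im}(\bar V\mathcal PV)$ is a function of $x$ times $\cos\theta\sin\theta$, up to $O(\mu)$. Hence $\mathcal I=|\Psi|^2O(\mu)$.

We modify $v$ so that

$$
\int_{I_-}\mathcal I\,dx=\int_{I_+}\mathcal I\,dx=0.\tag{5.4}
$$

For each of the two intervals, multiply $v$ by $1+\lambda\beta(x)$. Here $\lambda$ is real, and $\beta\ge0$ is a translate of a fixed bump function, supported in the leftmost unit subinterval. Since $\operatorname{Im}(\bar v\Delta v)$ is a divergence, the integral changes by

$$
-\mu\iint\rho\,(2\lambda\beta+\lambda^2\beta^2)|v|^2.
$$

Before the modification, $R$ vanished in this interval up to distance $K-1$ to the right of the bump. Moreover $|\Psi|^2=e^{-2x\operatorname{Re}\kappa_0}$ with $\operatorname{Re}\kappa_0\ge1$. So some $\lambda=O(e^{-2K})$ gives (5.4). The representation (5.3) remains valid, and so does $\mathcal I=|\Psi|^2O(\mu)$.

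*Step III - Absorbing $R$ in the matrix.* Call a complex function on $(I_-\cup I_+)\times\mathbb R$ *small* if its real part is $O(1/K)$ and its imaginary part is $O(|s|/K)$. By (5.2), smallness is preserved by $\partial_x-\kappa_0$ and by $\partial_\theta-i\varepsilon$. It is also preserved by the inverse of $\partial_\theta-i\varepsilon$ on antiperiodic functions, which is a real operator up to $O(\varepsilon)$.

By (5.2) and (5.3), $\mathcal PV$ is small, and $\Gamma=\Psi^{-1}\nabla v$ satisfies

$$
\operatorname{Re}\Gamma=-(\cos\theta,\sin\theta)+O(1/K),\qquad s^{-1}\operatorname{Im}\Gamma=(-\sin\theta,\cos\theta)+O(1/K).\tag{5.5}
$$

Define a real function $r(x)$ by $r\int_0^{2\pi}|v|^2d\theta=\int_x^\infty\mathcal I$. Then $r=O(\mu)$, and by (5.4) $r$ is supported in $I_-\cup I_+$. Let $Y_1=irV$, and let $Y_2$ be the antiperiodic solution of

$$
(\partial_\theta-i\varepsilon)Y_2=-\mathcal PV-(\partial_x-\kappa_0)Y_1.
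$$

The field $Y=(Y_1,Y_2)$ is small and $\operatorname{div}(\Psi Y)=-R$. The function

$$
\operatorname{Im}(\nabla\bar v\cdot\Psi Y)=\operatorname{div}\operatorname{Im}(\bar v\Psi Y)+\operatorname{Im}(\bar vR)
$$

has mean value zero in $\theta$, by the choice of $r$. So it equals $\partial_\theta P$ for a $\pi$-periodic function $P=|\Psi|^2O(|s|/K)$ that vanishes for $\theta=0$.

By (5.5) there is a unique complex function $\xi$ with $\operatorname{Im}(\Psi\xi\,\nabla^\perp\bar v)=(0,P)$. Indeed, this condition reads

$$
\operatorname{Im}\xi\,\operatorname{Re}\Gamma^\perp-\operatorname{Re}\xi\,\operatorname{Im}\Gamma^\perp=(0,P/|\Psi|^2),\qquad\Gamma^\perp=(\Gamma_2,-\Gamma_1),
$$

which also shows that $\xi$ is small and antiperiodic. We replace $Y$ by $Y+\Psi^{-1}\nabla^\perp(\Psi\xi)$. Since $\operatorname{Im}(\nabla\bar v\cdot\nabla^\perp(\Psi\xi))=-\partial_\theta P$, the new field satisfies

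$$
Y\text{ is small},\qquad\operatorname{div}(\Psi Y)=-R,\qquad\operatorname{Im}(\bar\Gamma\cdot Y)=0.
$$

It is supported in $x\in I_-\cup I_+$. There, by (5.5), the equation $b\Gamma=Y$ defines a real, $\pi$-periodic matrix $b=O(1/K)$. This matrix is symmetric, because $\operatorname{Im}(\bar\Gamma\cdot b\Gamma)=0$. We extend $b$ by zero and fix $K$ so that $|b|\le1/2$. Then

$$
\operatorname{div}((I+b)\nabla v)=i\mu\rho v.
$$

*Step IV - Removing $\rho$.* The diffeomorphism $\Xi(x,\theta)=(x,\theta-\frac14\chi(x/K)\cos2\theta)$ has Jacobian determinant $\rho$. It is uniformly bi-Lipschitz and equals the identity for $|x|\ge3K$. Hence $\tilde v=v\circ\Xi^{-1}$ solves $\operatorname{div}(a\nabla\tilde v)=i\mu\tilde v$ with the symmetric matrix

$$
a=\big[\rho^{-1}D\Xi\,(I+b)\,D\Xi^T\big]\circ\Xi^{-1}.
$$

It remains to translate the left endpoint of $I_-$ to the origin, normalize, and undo the stretching. The stated bounds hold because $V$ and $\nabla V$ are bounded between the two ends, $|V|=1+O(\mu)$ at both ends, and $|\Psi|$ decays exponentially. ∎

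The second lemma raises $\tau$ by means of a very small potential. We put $\tau_j=2^jj^3$ and $\sigma_j=2^jj^{-2}$.

**Lemma 5.3.** *Let $j$ be large and $l=j^{-2}$. Let $w_1$ be a $(k,\tau)$-mode with $4\cdot2^j\le|k|\le5\cdot2^j$ and $\tau\in\{0,\tau_j\}$. Let $w_2$ be a $(2^{j+1},\tau_{j+1})$-mode with the same amplitude at $x=0$. Then there are smooth real functions $w$ and $c$, $2\pi$-periodic in $t$, with $\partial_tw-\Delta w+cw=0$ and*

- *$w=w_1$ for $x\le-2l$, $w=w_2$ for $x\ge2l$, and $c=0$ for $|x|\ge2l$;*
- *for $|x|\le2l$, the function $w$ and its first derivatives are bounded by $C\tau_{j+1}$ times the amplitude of $w_1$ at $x=-2l$;*
- *$c$ extends holomorphically to $|\operatorname{Im}t|\le j^{-5}/50$, and $|c|\le e^{-\sigma_j/2}$ there.*

*Proof.* Let $L=\partial_t-\Delta$. Take a smooth $\chi$ with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,\infty)$. Set

$$
w_0=\chi(-x/l)w_1+\chi(x/l)w_2,\qquad R=Lw_0,\qquad F=|\nabla w_0|^2-w_0\partial_tw_0.
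$$

The function $R$ is supported in $l\le|x|\le2l$. For a single mode with amplitude $m(x)$, a direct computation gives

$$
|\nabla w|^2-w\,\partial_tw=(\operatorname{Re}\kappa)^2m^2,
$$

which does not depend on $t$.

The decay rates $\operatorname{Re}\kappa$ of $w_1$ and $w_2$ differ by at least $2^j$. So for $l\le|x|\le2l$ the amplitude $m$ of one mode exceeds that of the other by a factor of at least $e^{\sigma_j}$, and the cutoff of the larger mode equals one. In the strip $|\operatorname{Im}t|\le j^{-5}/50$, each mode is bounded by $e^{\sigma_j/20}$ times its amplitude. Consequently, in this strip and for $l\le|x|\le2l$,

$$
w_0=O(me^{\sigma_j/20}),\qquad R=O(me^{-19\sigma_j/20}),\qquad F=(\operatorname{Re}\kappa)^2m^2+O(m^2e^{-9\sigma_j/10}).
$$

Here $O(\cdot)$ includes derivatives up to order two and allows a fixed power of $2^j$.

We define $b=R/(2F)$ in this region and $b=0$ elsewhere, and we set $w=w_0(1+bw_0)$. Using $L(w_0^2)=2w_0R-2|\nabla w_0|^2$ and $R=2bF$, we find

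$$
Lw=w_0\big(2bR-2b\,\partial_tw_0+w_0Lb-4\nabla b\cdot\nabla w_0\big).
$$

Thus $Lw+cw=0$ with

$$
c=-\frac{2bR-2b\,\partial_tw_0+w_0Lb-4\nabla b\cdot\nabla w_0}{1+bw_0}.
$$

Both the numerator and $bw_0$ are bounded by a fixed power of $2^j$ times $e^{-9\sigma_j/10}$. The assertions follow for large $j$. ∎

*Proof of Theorem 5.1.* Fix a large $j_0$ and put $k_0=4\cdot2^{j_0}$. For $|x|\le1$ let

$$
a=I,\qquad w=g(x)\cos k_0\theta,\qquad c=g''/g-k_0^2,
$$

where $g$ is smooth, positive, even, and equal to $e^{-k_0|x|}$ for $|x|\ge1/2$. To the right of $x=1$, Lemma 5.3 with $j=j_0$ converts this $(k_0,0)$-mode into a $(2^{j_0+1},\tau_{j_0+1})$-mode.

For $j>j_0$, stage $j$ starts with a $(2^j,\tau_j)$-mode. We apply Lemma 5.2 repeatedly with $\tau=\tau_j$, $d=\lfloor c_0j^3/5\rfloor$ and $c=0$, reflecting $\theta$ when necessary. Each application increases $|k|$ by $2d$, and we stop when $4\cdot2^j\le|k|\le5\cdot2^j$. The hypotheses of the lemma hold because $2^j\le N\le5\cdot2^j$. There are $O(2^jj^{-3})$ applications, each of length $O(j2^{-j})$. Then Lemma 5.3 produces a $(2^{j+1},\tau_{j+1})$-mode within the length $4j^{-2}$.

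Stage $j$ has length $O(j^{-2})$, so the stages accumulate at a finite point $x_\infty$. Each stage multiplies the amplitude by at most $e^{-\sigma_j}$. Hence $w$ and its first derivatives tend to zero uniformly as $x\to x_\infty$. We set $w=0$, $c=0$ and $a=I$ for $x\ge x_\infty$, and reflect the construction in $x=0$. This gives a Lipschitz continuous weak solution with compact support in $x$. It is $2\pi$-periodic in $t$, since the $\tau_j$ are integers.

Cauchy's estimates give, for $n\ge1$,

$$
\|\partial_t^nc\|_{L^\infty}\le n!\,\sup_{j\ge j_0}e^{-\sigma_j/2}(50j^5)^n.
$$

If $j>6\log(n+2)$, then $\sigma_j/2\ge5n\log j$, so the term is at most $50^n$. Otherwise it is at most $C^n(\log(n+2))^{5n}$. This proves (5.1) on the cylinder.

For a suitable center $x^0$ and small $r_0$, the map

$$
(x,\theta)\mapsto x^0+r_0(x+x_\infty+2)^{1/2}(\cos\theta,\sin\theta)
$$

sends $\{|x|<x_\infty+1\}$ onto an annulus in $D$. Its Jacobian determinant is constant. It therefore preserves the form of the equation, as well as the symmetry and uniform ellipticity of the matrix. We place one copy of the construction in such an annulus, and a second copy, with $t$ replaced by $-t$, in a disjoint one. Elsewhere we take $a=I$ and $c=0$. The first copy provides $w$ and the second provides $p$. ∎

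**Corollary 5.4.** *Let $a$ and $c$ be as in Theorem 5.1.*

1. *If $O\cap D=\emptyset$, all three statements of Theorem 3.3 are false.*
2. *Let $\omega\cap D=\emptyset$, $\omega_s=\Omega$, $f(x,t,y)=c(x,t)y$, $g=0$ and $y_0=0$. There is $y_d\in L^2(Q)\cap L^\infty(Q)$ such that (P) has a unique solution, but (4.2) has no solution in $W(0,\infty)$.*

*Proof.* For $h=0$ and any control supported outside $D$, the quantity $(z(t),p(t))$ is constant along solutions of (3.5). This rules out statements 1 and 2 of Theorem 3.3. The solution $w$ rules out statement 3.

Let $\eta(t)=(1+t)^{-1/2}$ and $y_d=\eta'p$. Every feasible state satisfies $(y(t),p(t))=0$ for all $t$. Hence

$$
J(y,u)=J(0,0)+\tfrac12\|y\|^2_{L^2(Q)}+\tfrac\nu2\|u\|^2_{L^2(\omega\times(0,\infty))},
$$

and $(0,0)$ is the unique solution of (P).

Suppose that $\bar\varphi\in W(0,\infty)$ solves (4.2). Then $\psi=\bar\varphi-\eta p$ solves the homogeneous adjoint equation, and $\psi_k=\psi(2\pi k)\to0$ in $L^2(\Omega)$. By periodicity, $\psi_k=\mathcal M\psi_{k+1}$ with a compact operator $\mathcal M$. Let $\mathcal R$ be its Riesz projection for the eigenvalues of modulus at least one. Then

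$$
(I-\mathcal R)\psi_k=\lim_{j\to\infty}\mathcal M^j(I-\mathcal R)\psi_{k+j}=0.
$$

So $\{\psi_k\}$ is an orbit of the inverse of $\mathcal M$ on the finite dimensional range of $\mathcal R$. As it tends to zero, it does so exponentially. Therefore $\psi\in L^2(Q)$, and hence $\eta p\in L^2(Q)$. This is false, since $p$ is periodic and nonzero and $\eta\notin L^2(0,\infty)$. ∎
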